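# An Eckart–Young Theorem for COPT Graph Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a small graph can approximate an arbitrary graph in the coordinated optimal transport (COPT) distance of Dong and Sawin. A sketch on $k$ vertices has squared error at least $\tau_k=\sum_{i>k}1/\lambda_i$, the error of keeping the first $k$ Laplacian eigenvectors. We show that every graph has a sketch, with weighted edges and vertices, of squared error $(2+\varepsilon)\tau_k$ on $O(k/\varepsilon)$ vertices, and one of squared error $(1+\varepsilon)\tau_k$ on $k(\log k)^{O_\varepsilon(1)}$ vertices. Neither size depends on the input graph. We also show that the factor $2$ cannot be improved with $O(k)$ vertices, or even with $k(\log\log k)^{1/40}$. Consequently, requiring the sketch to be a graph Laplacian costs exactly a factor $2$ in the worst case.

## 1 Introduction

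We prove that small graphs approximate large ones almost as well as low-rank matrices do, and we identify the cases in which a gap remains. Our measure of error is the COPT distance [DS20], which transports the vertices of two graphs and their Gaussian graph signals at the same time. Dong and Sawin define the sketch of a graph as the nearest weighted graph of a prescribed size. They compute it by gradient descent and compare it empirically with spectral projection, but give no bound on its error.

The obvious benchmark is the Eckart–Young theorem, by which no signal of rank $k$ does better than spectral projection. A sketch faces two further restrictions. It takes only finitely many values, and quantizing a general $k$-dimensional configuration requires exponentially many. Its inverse covariance must also have nonpositive off-diagonal entries.

The usual guarantees for graph reduction do not reach this benchmark. For instance, [LV18, LS18] preserve a quadratic form on a subspace up to a factor $1\pm\varepsilon$. The variance of the leading modes can be arbitrarily large compared with $\tau_k$, so no fixed relative error is small enough. Related work is discussed further in §3.3.

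Our **main contributions** are 1) a sketch of nearly linear size that attains the Eckart–Young bound up to $1+\varepsilon$, for every graph; 2) the optimal constant, equal to $2$, for sketches of linear size.

In §2 we restate sketching as a problem about points in Hilbert space. In §3 we state the results and summarize the arguments. Complete proofs are in the supplement, §§4–6.

## 2 Graph sketches as point configurations

We begin with **notation**. A graph $X$ is finite and connected, with $N$ vertices, conductances $c(x,y)\ge0$, and vertex masses $m(x)>0$ of total $1$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$, and put
$$\mathcal E(f)=\sum_{\{x,y\}}c(x,y)(f(x)-f(y))^2=\langle f,Lf\rangle .$$
The operator $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenfunctions $\psi_i$. For $q>0$, let $K_q=q(q+L)^{-1}$. This is a Markov operator, and its density $r_q(x,y)$ with respect to $m$ is positive and symmetric.

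The *graph signal* is $\xi=\sum_{i\ge2}\lambda_i^{-1/2}Z_i\psi_i$, with independent standard Gaussians $Z_i$. A *field* of $X$ is a graph signal plus a random constant. Its increments do not depend on $m$. With $\|\cdot\|_\Omega$ the $L^2$ norm of a random variable, $\|\xi(x)-\xi(y)\|_\Omega^2$ is the effective resistance between $x$ and $y$.

**Kron reduction.** Let $S\subset X$ be nonempty. Minimizing $\mathcal E$ over extensions of a function on $S$ gives the energy of a connected graph on $S$, with conductances $c^S$ [DB13]. A field of $X$ restricts to a field of this graph. Gaussian conditioning gives
$$\xi(x)=\sum_{i\in S}h_i(x)\xi(i)+\nu(x).\tag{1}$$
Here $h(x)$ is harmonic measure on $S$. The remainder $\nu$ is independent of the increments on $S$, and its covariance off $S$ is the inverse of the corresponding block of the Laplacian matrix.

**Stars and cliques.** For a probability vector $\pi$ and $\gamma>0$,
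$$\sum_i\gamma\pi_i(t-f_i)^2=\gamma\Big(t-\sum_i\pi_if_i\Big)^2+\sum_{\{i,j\}}\gamma\pi_i\pi_j(f_i-f_j)^2.\tag{2}$$
So a clique with conductances $\gamma\pi_i\pi_j$ can be exchanged for a star. The field at its center is the $\pi$-average of the field plus independent noise of variance $1/\gamma$. Conversely, reducing any graph to $S\cup\{x\}$ and applying (2) at $x$ shows that
$$h_i(x)h_j(x)\le c^S(i,j)\,\|\nu(x)\|_\Omega^2\qquad(i\ne j).\tag{3}$$

**The COPT distance.** For graphs $X,Y$, define
$$\Delta(X,Y)^2=\inf_P\ \inf_{(\xi,\zeta)}\ \mathbb E\sum_{x,y}P(x,y)(\xi(x)-\zeta(y))^2,$$
where $P$ couples the vertex masses and $(\xi,\zeta)$ couples the graph signals. For uniform masses this is the distance of [DS20]. Let $\sigma_M$ be the infimum of $\Delta(X,Y)^2$ over graphs $Y$ with at most $M$ vertices. The masses of $Y$ are free; §3.2 treats uniform ones. Then
$$\sigma_M=\inf_{Y,\zeta}\ \sum_xm(x)\min_{y\in Y}\|\xi(x)-\zeta(y)\|_\Omega^2,\tag{4}$$
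where $\zeta$ is any field of $Y$. Indeed, given $\zeta$, send each $x$ to a nearest $y$, give $y$ the mass it receives, and remove unused vertices by Kron reduction. Subtracting the mean of $\zeta$ can only lower the cost.

Only second moments enter (4), and every finite configuration in Hilbert space is realized by jointly Gaussian variables. So the infimum over $\zeta$ is over all isometric placements of the configuration of $Y$.

Let $\sigma_M^*$ be the infimum in (4) over arbitrary sets of $M$ points. This is the sketching problem with the sign condition on the Laplacian replaced by positive semidefiniteness. By the Eckart–Young theorem,
$$\tau_k:=\sum_{i>k}\frac1{\lambda_i}=\min_{\substack{V\text{ affine}\\ \dim V\le k-1}}\ \sum_xm(x)\operatorname{dist}(\xi(x),V)^2.\tag{5}$$
We have
$$\tau_M\le\sigma_M^*\le\sigma_M\le2\sigma_M^*.\tag{6}$$
For the last inequality, replace the centroid of each cluster by a vertex drawn from that cluster in proportion to mass. This doubles the expected cost, and the chosen points form a field of their Kron reduction.

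## 3 Optimal sketches

**Theorem 3.1.** *There is an absolute constant $C$ with the following properties.*

*(i) For every graph and all $M\ge k\ge1$,*
$$\sigma_M\le\frac{2M}{M-k+1}\,\tau_k,\qquad \sigma_M^*\le\Big(1+\frac{2(k-1)}{M-k+1}\Big)\tau_k.$$

*(ii) For every graph, $k\ge1$ and $0<\varepsilon\le\frac12$,*
$$\sigma_M\le(1+\varepsilon)\,\tau_k\quad\text{whenever}\quad M\ge k\,\big(\varepsilon^{-1}\log 2k\big)^{C\log(1/\varepsilon)}.$$

*(iii) There is a sequence of simple unweighted graphs with uniform masses, and integers $k\to\infty$, such that*
$$\sigma_M\ge(2-o(1))\,\tau_k\quad\text{for all}\quad M\le k(\log\log k)^{1/40}.$$

Combining (6), (i) and (iii) gives the exact price of the sign condition.

**Corollary 3.2.** *The supremum of $\sigma_M/\sigma_M^*$, over all graphs and all $M<N$, is $2$.*

Part (ii) is an existence statement, and we claim no running time for it. We also do not determine the exact size at which the constant falls below $2$. By (ii) and (iii), it lies between $k(\log\log k)^{1/40}$ and $k(\log k)^{O(1)}$.

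### 3.1 Main lemmas

Part (i) is a short calculation with random forests. Its factor $2$ arises because a vertex kept by Kron reduction carries its own high-frequency noise. By (2) and (3), a vertex with less noise corresponds to a heavy clique. The next two lemmas show when such cliques exist.

**Lemma 3.3.** *Let $q>0$, let $n=\#\{i:\lambda_i<q\}$, and let $\Lambda\ge10^6\log(1+\operatorname{tr}K_q)$. Then, for an absolute constant $C_0\ge1$,*
$$\sigma_n\le\tau_n+C_0\sum_{i\ge1}\frac1{q+\lambda_i}\Big(1+\frac{\lambda_i}{\Lambda q}\Big)^{-2}.$$

*Proof summary.* The graph whose random walk has kernel $K_q$ carries the field of $X$ plus white noise. We find at most $n$ disjoint cells that this walk rarely leaves and on which the low modes vary little. An entropy estimate shows that walks from nearby starting points have almost the same law. This gives a heavy clique in each cell. We exchange the cliques for stars and keep only the centers. These operations are exact, so the leading modes suffer no relative error. ∎

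**Lemma 3.4.** *Let $B\to\infty$ through powers of $2$, and put $\kappa=B^{-2}$ and $J=\kappa^{-8}$. There is a simple $J$-regular graph $G$ with $\log\log|G|\le B^{17}$, and a partition $T$ of its vertices into blocks of size $B$, such that edges and blocks together connect $G$ and the following holds. With $A$ the adjacency matrix, put*
$$g=\sum_{n\ge0}(1-\kappa)^n(A/J)^n,\qquad g(i,j)=\sum_{x\in i,\,y\in j}g(x,y)\quad(i,j\in T).$$
*If $v\in[0,\infty)^T$ satisfies $v_iv_j\le g(i,j)$ for all $i\ne j$, then*
$$\sum_iv_i-\max_iv_i\le(1+o(1))/\kappa.$$

*Proof summary.* On an infinite tree this follows from the Helly property. The difficulty is to close the tree into a finite graph without creating a heavy clique. We close it one generator at a time, at widely separated scales. At each scale the walk is then close to a walk on a forest, and an entrywise power $g^\theta$ with $\theta<\frac12$ is bounded on $\ell^2$. This limits the contribution of the small entries of $v$. ∎

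### 3.2 Vertex masses: free vs. uniform

The sketches in [DS20] have uniform masses. Write $\sigma_M^{\rm unif}$ for the optimum over such sketches on $M$ vertices. Theorem 3.1(iii) applies to them unchanged. The upper bounds transfer with a rounding term.

**Lemma 3.5.** *If $R_{\max}$ is the largest effective resistance in $X$, then $\sigma_{M'}^{\rm unif}\le\sigma_M+4R_{\max}M/M'$.*

Some such term is necessary. For two equal cliques of growing size joined by one edge, $\tau_2\to0$. A uniform sketch of fixed odd size must mix mass from both cliques, so its error stays bounded away from zero.

### 3.3 Connections to prior work

COPT extends the distance of [MGCF19]. Among coarsening methods, [BG19] also aims to preserve the Laplacian pseudoinverse, while [JLJ20, CYYC23] relate coarsening error to a $k$-means cost. Theorem 3.1 bounds the error by the spectrum alone.

The closest analogue is the compression of Markov chains by Fornace and Lindsey [FL25]. They bound the error of a reduced semigroup by a Nyström error, which they control by the spectrum. Their measure of error differs from ours, and when the reduced model must itself be a Markov chain, their bound loses a factor equal to its number of states.

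Part (i) combines known tools. Random forests were used to choose the vertices of a Kron reduction in [ACGM20], and the estimate on symmetric polynomials is the one used for volume sampling in [GS12]. Parts (ii) and (iii) are the main new results.

Several ideas in their proofs have earlier sources. Approximating a single function by a step function, with error governed by $1/\lambda_k$, goes back to [KLLOT13]. Passing to a subset with a well-behaved boundary appears in [OT14]. A count of local eigenvalues also appears in Li's sharp higher-order Cheeger inequality [Li26]. The variational problem in Lemma 4.1 is a discrete form of the plasma problem [BB80]. Lemma 4.2 uses the entropy method for random walks, as in [BDKY15], and turning a minorization into a new vertex resembles Nummelin splitting [N78]. The groups in §5 are diagonal products, a device used in [BZ21] to prescribe the behavior of random walks scale by scale.

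## Supplement Outline

Section 4 proves Lemma 3.3 and parts (i) and (ii) of Theorem 3.1. Section 5 proves Lemma 3.4 and part (iii). These two sections are independent, and each has its own auxiliary notation. Section 6 proves Lemma 3.5.

## 4 Full proofs of the upper bounds

### 4.1 Sketches of linear size

*Proof of Theorem 3.1(i).* We may assume $M<N$. Give a rooted spanning forest the weight $\prod_ec(e)\prod_{\text{roots }y}q\,m(y)$, and let $\rho(x)$ be the root of $x$. The matrix-forest theorem [CS97] says that the total weight is $\prod_xm(x)\prod_i(q+\lambda_i)$, and that forests with $\rho(x)=y$ carry the fraction $r_q(x,y)m(y)$ of it.

Put $a_i=1/\lambda_i$ for $i\ge2$. Let $e_j$ be the elementary symmetric polynomials in these numbers, and $e_j^{(i)}$ those with $a_i$ omitted. The total weight is a constant multiple of $q\prod_{i\geq2}(1+qa_i)$, and
$$\sum_{x,y}m(x)m(y)r_q(x,y)(\psi_i(x)-\psi_i(y))^2=\frac2{1+qa_i}.$$
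Draw a forest with exactly $M$ roots in proportion to its weight. Comparing coefficients of $q^M$ gives
$$\mathbb E\;a_i\|\psi_i-\psi_i\circ\rho\|^2=2a_ie^{(i)}_{M-1}/e_{M-1}.\tag{7}$$
Each monomial of $e_M$ contains at least $M-k+1$ indices above $k$, so $(M-k+1)e_M\le\tau_ke_{M-1}$.

The sum of (7) over all $i$ is $2Me_M/e_{M-1}$. This bounds the expected cost in (4) of the Kron reduction to the roots, and proves the first inequality. For the second, use the points $\xi(y)$ at the roots, truncated to the modes $i\le k$. Their expected cost is at most $\tau_k+2(k-1)e_M/e_{M-1}$. ∎

### 4.2 Cells

Fix $q,n,\Lambda$ as in Lemma 3.3, and write $r=r_q$. Split $\xi=F+\xi'$, where $F$ contains the modes with $\lambda_i<q$. As a Hilbert-valued function, $F$ has energy $\mathcal E(F)=n-1$. Its component along any unit vector has energy at most $1$.

Put $w(x,y)=m(x)m(y)r(x,y)$, so that $\sum_yw(x,y)=m(x)$. For $S\subset U\subset X$, let
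$$\partial_US=w(S,U\setminus S),\qquad \mathcal D_U(f)=\sum_{\{x,y\}\subset U}w(x,y)(f(x)-f(y))^2.$$
We omit the subscript when $U=X$. Write $\|f\|_U=\|f1_U\|$ and $\operatorname{Var}_Uf=\min_t\|f-t\|_U^2$, also for Hilbert-valued $f$.

The form $\mathcal D$ has eigenvalues $\lambda_i/(q+\lambda_i)$. Hence $\mathcal D(f)\le\min(\|f\|^2,\mathcal E(f)/q)$, and exactly $n$ eigenvalues of $\mathcal D$ lie below $\frac12$. By Cauchy–Schwarz,
$$\int_0^\infty\partial_U\{f^2>s\}\,ds=\sum_{\{x,y\}\subset U}w(x,y)|f(x)^2-f(y)^2|\le\sqrt{2\mathcal D_U(f)}\,\|f\|_U.\tag{8}$$

**Lemma 4.1.** *Let $A=1800$. There is a nonempty family of at most $n$ disjoint nonempty sets $W_a$ such that:*

*(a) $\partial W_a\le m(W_a)/10$ for each $a$;*

*(b) $\operatorname{Var}_{W_a}f\le A\,\mathcal E(f)/q$ for each $a$ and each real $f$;*

*(c) $\sum_a\operatorname{Var}_{W_a}F\le2000\,n/q$;*

*(d) $\|f\|^2\le2A\,\mathcal E(f)/q+(2A+1)\sum_a\|f\|_{W_a}^2$ for each real $f$.*

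*Proof.* Let $\eta=1/30$, so that $A=2/\eta^2$. If $U$ is minimal under inclusion among nonempty sets with $\partial U\le\alpha m(U)$, then
$$w(S,X\setminus U)\le\alpha m(S)+\partial_US\qquad(S\subset U).\tag{9}$$
This is clear for $S=\emptyset$ and $S=U$. Otherwise it follows from
$$\partial U-w(S,X\setminus U)+\partial_US=\partial(U\setminus S)>\alpha m(U\setminus S).$$

**One cell.** We show that every nonempty $U$ with $\partial U\le\eta m(U)$ contains a set satisfying (a), (b), and (9) with $\alpha=1/10$. We may take $U$ minimal. Let $\Gamma$ be the pseudoinverse of the operator of $\mathcal D_U$ on $L^2(U,m)$. That operator annihilates only constants, because $w>0$.

Choose a probability density $h$ on $U$ maximizing $\langle h,\Gamma h\rangle-A\|h\|^2$, and let $U_0$ be its support. The second-order condition gives $\langle v,\Gamma v\rangle\le A\|v\|^2$ for every mean-zero $v$ supported on $U_0$. Take $v=(f-\bar f)1_{U_0}$, with $\bar f$ the mean of $f$ on $U_0$. Then
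$$\|v\|^2=\langle v,f\rangle\le\sqrt{\langle v,\Gamma v\rangle\,\mathcal D_U(f)}\le\sqrt{A\,\mathcal D_U(f)}\,\|v\|.$$
So (b) holds for $U_0$, and hence for all its subsets.

The first-order condition says that $\Gamma h-Ah\le t$ for some constant $t$, with equality on $U_0$. Thus $Ah=z_+$, where $z=\Gamma h-t$, and
$$\mathcal D_U(z_+)\le\mathcal D_U(z_+,z)=\langle z_+,h-1/m(U)\rangle\le\langle z_+,h\rangle.$$
Therefore $\mathcal D_U(h)\le\|h\|^2/A$. By (8), some nonempty level set $S\subset U_0$ has $\partial_US\le\eta m(S)$. By (9), $\partial S\le3\eta m(S)=m(S)/10$. A minimal nonempty subset of $S$ satisfying (a) is the required cell.

**All cells.** Extract disjoint cells $W_a$ until every nonempty subset $S$ of the remainder $Z$ has $\partial S>\eta m(S)$. There is at least one cell, since $\partial X=0$. Applying (8) to $f1_Z$ gives
$$\|f\|_Z^2\le A\,\mathcal D(f1_Z)\le2A\,\mathcal D(f)+2A\|f\|^2_{X\setminus Z},$$
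which proves (d).

**Counting.** Let $V_a$ be the span of the eigenfunctions of $\mathcal D_{W_a}$ with eigenvalue at most $1/200$, extended by zero. It contains $1_{W_a}$. For $f\in V_a$, integrating (9) over the level sets of $f^2$ and using (8) gives
$$\mathcal D(f)\le\Big(\frac1{200}+\frac1{10}+\frac1{10}\Big)\|f\|^2.$$
An edge meets at most two cells, so $\mathcal D(f)\le0.41\|f\|^2$ on $\bigoplus_aV_a$. Hence $\sum_a\dim V_a\le n$, and in particular there are at most $n$ cells.

Finally, let $\bar F_a$ be the mean of $F$ on $W_a$. Consider the linear map taking a vector to its inner product with $(F-\bar F_a)|_{W_a}$. Its squared Hilbert–Schmidt norm is $\operatorname{Var}_{W_a}F$, and its squared operator norm is at most $A/q$ by (b). Splitting its range along $V_a$ gives
$$\operatorname{Var}_{W_a}F\le(A/q)\dim V_a+200\,\mathcal D_{W_a}(F).$$
Summing over $a$ proves (c). ∎

### 4.3 A clique in every cell

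Put $p=\Lambda q$, $\mu_x=r_p(x,\cdot)$, and $\rho(x)=\langle\mu_x,(q+L)^{-1}\mu_x\rangle$. Then
$$E:=\sum_xm(x)\rho(x)=\sum_i\frac1{q+\lambda_i}\Big(1+\frac{\lambda_i}{\Lambda q}\Big)^{-2}\ge\frac n{8q}.\tag{10}$$

**Lemma 4.2.** *Suppose $W\neq\emptyset$ and $\partial W\le m(W)/10$. There are a probability density $h$ supported in $W$ and a number $\gamma>0$ such that*
$$\gamma h(y)h(y')\le q\,r(y,y')\ \text{ for all }y,y',\qquad \frac{m(W)}\gamma\le10^5\sum_{x\in W}m(x)\rho(x).$$

*Proof.* **Nearby points have nearby laws.** For $y\in W$, the function $u=r(\cdot,y)$ satisfies $\mathcal E(u,\varphi)=q\varphi(y)-q\langle u,\varphi\rangle$ for all $\varphi$. Take $\varphi=\log(1+m(W)u)\ge0$ and use $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$. This gives
$$\mathcal E\Big(\sqrt{u+1/m(W)}\Big)\le\frac q4\log\big(1+m(W)r(y,y)\big).$$
Define $\Phi(x)=\sqrt{r(x,\cdot)+1/m(W)}\in L^2(W,m)$, so that $\|\Phi(x)\|^2\le2$. Summing over $y$ and applying Jensen's inequality,
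$$\mathcal E(\Phi)\le\frac q4\,m(W)\log(1+\operatorname{tr}K_q).$$
Let $d(x,z)=\|r(x,\cdot)-r(z,\cdot)\|_{L^1(W,m)}$. Cauchy–Schwarz gives $d(x,z)^2\le8\|\Phi(x)-\Phi(z)\|^2$. Since $I-K_p\preceq L/p$,
$$\sum_xm(x)\,\mathbb E_{z\sim\mu_x}d(x,z)^2\le16\,\mathcal E(\Phi)/p\le4\cdot10^{-6}\,m(W).$$

By Markov's inequality, the three conditions
$$K_q1_W(x)\ge\tfrac12,\qquad \mathbb E_{z\sim\mu_x}d(x,z)\le0.004,\qquad \rho(x)\le\frac4{m(W)}\sum_{W}m\rho$$
fail on at most $\frac15$, $\frac14$ and $\frac14$ of the mass of $W$, respectively. Fix $x\in W$ satisfying all three, and let $z$ have density $\mu_x$.

**Factoring through $z$.** Put $\beta=1/(200\rho(x))$, and let $V$ be multiplication by $\beta\mu_x$. The operator $\tilde K=q(q+L+V)^{-1}$ has a symmetric density $\tilde r\ge0$, and
$$K_q-\tilde K=q^{-1}K_qV\tilde K.$$
This identity gives $\tilde r\le r$, and then
$$q\,r(y,y')\ge\beta\,\mathbb E_z\,\tilde r(z,y)\tilde r(z,y').\tag{11}$$
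It also gives
$$\mathbb E_z\|r(z,\cdot)-\tilde r(z,\cdot)\|_{L^1}=\langle\mu_x,(K_q-\tilde K)1\rangle\le\beta\rho(x)=0.005.$$
Hence $\mathbb E_z\|\tilde r(z,\cdot)-r(x,\cdot)\|_{L^1(W,m)}\le0.01$.

**An entrywise bound.** Call $y\in W$ *good* if $\tilde r(z,y)\ge r(x,y)/2$ with probability at least $2/3$. Any other $y\in W$ has $\mathbb E_z|\tilde r(z,y)-r(x,y)|\ge r(x,y)/6$. So under the density $r(x,\cdot)$, the good points have probability at least $\frac12-0.06>\frac13$.

Let $h$ be $r(x,\cdot)$ conditioned on the good points, so that $h\le3r(x,\cdot)$. For any two good points, both defining events occur with probability at least $1/3$. By (11),
$$q\,r(y,y')\ge\frac\beta{12}\,r(x,y)r(x,y')\ge\frac\beta{108}\,h(y)h(y').$$
Take $\gamma=\beta/108$. ∎

### 4.4 Assembling the sketch

*Proof of Lemma 3.3.* Apply Lemma 4.2 to each cell $W_a$, obtaining $h_a$ and $\gamma_a$. Integrating its first inequality against $h_a(y)h_a(y')$ gives
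$$\|h_a\|^2/q\le1/\gamma_a.\tag{12}$$

Consider the graph on $X$ with conductances $qw$. Its nonzero eigenvalues have reciprocals $1/\lambda_i+1/q$. So $\xi+q^{-1/2}\omega$ is one of its fields, where $\omega$ is an independent standard Gaussian vector of $L^2(m)$.

This graph contains the cliques with conductances $\gamma_a\,m(y)h_a(y)\,m(y')h_a(y')$, on disjoint vertex sets. Exchange each for a star by (2), and Kron-reduce to the centers. We obtain a graph on at most $n$ vertices with field
$$\zeta(a)=\langle h_a,\xi+q^{-1/2}\omega\rangle+\gamma_a^{-1/2}Z'_a,$$
where the $Z_a'$ are new independent standard Gaussians.

Define
$$f(x)^2=\min_a\big(\|F(x)-\langle h_a,F\rangle\|_\Omega^2+4/\gamma_a\big),\qquad f\geq 0,$$
and partition $X$ into sets $X_a$ according to a minimizing index. By independence and (12),
$$\|\xi(x)-\zeta(a)\|_\Omega^2\le\|F(x)-\langle h_a,F\rangle\|_\Omega^2+\|\xi'(x)-\langle h_a,\xi'\rangle\|_\Omega^2+2/\gamma_a.$$
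Every function $u$ satisfies $\|\langle u,\xi'\rangle\|_\Omega^2\le\|u\|^2/q$. For nonempty $X_a$, apply this to $h_a$ and to $1_{X_a}/m(X_a)$. Expanding the square gives
$$\sum_{x\in X_a}m(x)\|\xi'(x)-\langle h_a,\xi'\rangle\|_\Omega^2\le\sum_{x\in X_a}m(x)\|\xi'(x)\|_\Omega^2+\frac1q+\frac{2m(X_a)}{\gamma_a}.$$
Therefore $\sigma_n\le\tau_n+n/q+\|f\|^2$.

It remains to bound $\|f\|^2$. Since $|f(x)-f(y)|\le\|F(x)-F(y)\|_\Omega$, we have $\mathcal E(f)\le n$. Apply Cauchy–Schwarz and Lemma 4.1(b) to each unit component of $F$. With (12), this gives $\|\langle h_a,F\rangle-\bar F_a\|_\Omega^2\le A/\gamma_a$. Hence
$$\|f\|_{W_a}^2\le2\operatorname{Var}_{W_a}F+(2A+4)\,m(W_a)/\gamma_a.$$
Lemma 4.1(c), (d) and Lemma 4.2 now give $\|f\|^2=O(n/q+E)$. By (10), $\sigma_n\le\tau_n+O(E)$. ∎

*Proof of Theorem 3.1(ii).* We may assume $\tau=\tau_k>0$. For a large absolute constant $C_1$, put
$$\Theta=C_1\varepsilon^{-3}\log2k,\qquad\Lambda=\varepsilon\Theta,\qquad q_j=\frac{k\,\Theta^j}{\varepsilon\tau},\qquad t_j=\sum_{i>k,\ \lambda_i<q_j}\frac1{\lambda_i}.$$
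The numbers $t_j+\varepsilon\tau$ lie in $[\varepsilon\tau,2\tau]$, so they cannot keep growing by a factor $1+1/C_0$ every two steps. Thus there is $j$ with $1\le j=O(\log(1/\varepsilon))$, the implied constant independent of $C_1$, such that
$$C_0(t_{j+1}-t_{j-1})\le t_{j-1}+\varepsilon\tau.\tag{13}$$

Take $q=q_j$. Both $n$ and $\operatorname{tr}K_q$ are at most $k+q\tau\le2k\Theta^j/\varepsilon$. So $\Lambda\ge10^6\log(1+\operatorname{tr}K_q)$ if $C_1$ is large enough, and Lemma 3.3 applies.

We have $\tau_n\le k/q+\tau-t_j\le(1+\varepsilon)\tau-t_{j-1}$. In the sum $E$, the indices $i\le k$ contribute at most $k/q\le\varepsilon\tau$. An index $i>k$ contributes at most $1/\lambda_i$, and at most $\varepsilon/\lambda_i$ unless $q_{j-1}\le\lambda_i<q_{j+1}$. Hence $E\le2\varepsilon\tau+t_{j+1}-t_{j-1}$. By (13),
$$\sigma_n\le\big(1+(2C_0+2)\varepsilon\big)\tau.$$
Rescaling $\varepsilon$ completes the proof. ∎

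## 5 Full proof of the lower bound

Throughout, $B=2^b$ is large and $o(1)$ refers to $B\to\infty$. Put
$$\kappa=B^{-2},\qquad J=\kappa^{-8},\qquad\delta=\kappa^2,\qquad\theta=\tfrac12-\delta.$$

### 5.1 Adding one generator to a forest

Let $Q$ be a group with marked elements $s_1,\dots,s_J$, each of square $1$. Consider the walk that is killed with probability $\kappa$ before each step and otherwise multiplies on the right by a uniformly chosen $s_i$. Let $g_Q(x,y)$ be its expected number of visits to $y$ from $x$. Each row of $g_Q$ sums to $1/\kappa$.

Let $F_p$ be the free product of the order-two groups generated by $s_1,\dots,s_p$, with $s_i=1$ for $i>p$. Its Cayley graph is a tree, so
$$g_{F_p}(1,w)=g_0f^{|w|}.$$
Here $1\le g_0\le1/\kappa$, and $f$ is the probability of reaching a given neighbor. Both depend on $p$.

**Lemma 5.1.** *Let $1\le p\le J$. Suppose that in $Q$ we have $s_i=1$ for $i>p$, and that $s_1,\dots,s_{p-1}$ satisfy no relations besides $s_i^2=1$. Then the matrix $\big(g_Q(x,y)^\theta\big)$ has norm at most $20\kappa^{-3}$ on $\ell^2(Q)$.*

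*Proof.* To reach a given neighbor in $F_p$, the walk must use a given generator, so $f\le1/(\kappa J)=\kappa^7$. Also
$$\sum_{n\ge0}((p-1)f)^n\le\sum_wf^{|w|}\le1/\kappa,$$
so $(p-1)f\le1-\kappa$. Thus $z=f^\theta$ satisfies
$$z\le\kappa^3,\qquad(p-1)z^2\le J^{2\delta}(1-\kappa)^{1-2\delta}\le1-\kappa/2.$$

Let $A=s_1+\dots+s_p$ act by right multiplication, and put $a=1+(p-1)z^2$. In both $F_p$ and $Q$, the first $p-1$ generators define a forest of degree $p-1$. So $\|A\|\le2\sqrt{p-1}+1$ on both $\ell^2$ spaces, and
$$a-z\|A\|\ge\big(1-z\sqrt{p-1}\big)^2-z\ge\kappa^2/16-\kappa^3\ge\kappa^2/20.$$

The function $\varphi(w)=z^{|w|}$ lies in $\ell^2(F_p)$ and solves $(a-zA)\varphi=(1-z^2)1_{\{1\}}$. Therefore
$$\varphi=(1-z^2)\sum_{n\ge0}a^{-n-1}z^nA^n1_{\{1\}}.$$
Sum this nonnegative series over the fibers of $F_p\to Q$. Since $t\mapsto t^\theta$ is subadditive,
$$g_Q(x,y)^\theta\le\kappa^{-1}\sum_{w\in F_p:\,xw=y}z^{|w|}\le\kappa^{-1}(a-zA)^{-1}(x,y).$$
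The norm bound follows. ∎

### 5.2 A finite graph without heavy cliques

*Proof of Lemma 3.4.* **Construction.** Let $H=(\mathbb Z/2)^b$. Put $E_J=F_J*H$, and $E_p=F_p$ for $p<J$. Killing generators gives surjections $E_J\to E_{J-1}\to\dots\to E_0=1$. Word length counts each $s_i$ and each element of $H$ as one letter.

For $R\ge1$, each $E_p$ has a finite quotient of order at most $\exp(B^{O(1)}R)$ that is injective on the ball of radius $R$. Indeed, $E_p$ is a right-angled Coxeter group on at most $J+b$ generators. Its geometric representation is faithful [H90, §5.4], and the generators act by integer matrices of $\ell^1$ operator norm at most $3$. It suffices to reduce modulo the least integer exceeding $2\cdot3^{bR}$.

Choose such quotients $\Gamma_p$ of $E_p$, for $p=J,J-1,\dots,1$ in turn, with radii
$$R_J=\kappa^{-5},\qquad R_p=16\kappa^{-3}\log n_p\quad(p<J),\qquad\text{where } n_p=\prod_{l>p}|\Gamma_l|.$$
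Let $G$ be the image of $E_J$ in $\Gamma_1\times\dots\times\Gamma_J$. Join $x$ to each $xs_i$, and take the cosets $xH$ as blocks. The graph is simple and $J$-regular, the blocks have size $B$, and edges and blocks together connect $G$. Each stage multiplies $\log n_p$ by at most $B^{O(1)}$, so $\log\log|G|=O(J\log B)\le B^{17}$.

Now let $v$ be as in the lemma, with largest entry $v_{i_0}$. After a translation, $i_0=H$. Put $t_0=\exp(-\kappa^{-3})$.

**Small entries.** Fix $0<t\le t_0$, let $I=\{i:v_i\ge t\}$, and suppose $|I|\ge2$. Call a walk *short* if it has at most $\ell=4\kappa^{-1}\log(1/t)$ steps. The other walks contribute at most $t^4/\kappa\le\kappa t^2/2$ to a row sum of $g$.

For distinct $i,j\in I$, there are $x\in i$ and $y\in j$ with $g(x,y)\ge t^2/B^2=\kappa t^2$. Short walks contribute at least $\kappa t^2/2$ to this entry. In particular, each $i\in I$ is $\omega_iH$ for a word $\omega_i$ of length at most $\ell+1$.

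Set $R_0=\infty$, $R_{J+1}=0$ and $\Gamma_{J+1}=1$, and let $p$ be the least index with $R_p<4\ell$. Then $4\ell\le R_{p-1}$. Also $n_p\le t^{-\delta}$: this is trivial for $p\ge J$, and otherwise follows from the choice of $R_p$.

Let $Q$ be the image of $E_J$ in $\Gamma_p\times E_{p-1}$. Lemma 5.1 applies to $Q$, with index $\min(p,J)$. For $x=\omega_ih$ in a block of $I$, let $\tilde x$ be the value of the same word in $Q$. This lift has two properties.

- It is at most $n_p$-to-one, because $\tilde x$ determines the coordinates of $x$ in $\Gamma_1,\dots,\Gamma_p$.
- A short walk from $x$ to $y$ lifts to a walk from $\tilde x$ to $\tilde y$. This is clear in the coordinate $\Gamma_p$. In $E_{p-1}$, the two elements to be compared have length at most $2\ell+2\le R_{p-1}$ and the same image in $\Gamma_{p-1}$, so they agree. For $p=1$ this coordinate is trivial.

Summing over $x,y$ in the blocks of $I$ and applying Lemma 5.1,
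$$|I|(|I|-1)\,(\kappa t^2/2)^\theta\le\sum_{x,y}g_Q(\tilde x,\tilde y)^\theta\le20\kappa^{-3}\,n_p\,B|I|.$$
Hence $|I|-1\le30\kappa^{-4}t^{\delta-1}$, which also holds when $|I|\le1$. Integrating over $t$,
$$\sum_{i\ne i_0}\min(v_i,t_0)\le30\kappa^{-4}\delta^{-1}t_0^\delta=30\kappa^{-6}e^{-1/\kappa}=o(1).\tag{14}$$

**Large entries.** Take $t=t_0$, and again suppose $|I|\ge2$. Now $4\ell\le R_J$, so the same argument lifts blocks and short walks to $E_J=F_J*H$. Long walks contribute at most $Bt_0^4/\kappa=o(t_0^2)$ to $g(i,j)$. After multiplying $v$ by a factor $1-o(1)$, we therefore have
$$0<v_iv_j\le g_{E_J}(\tilde i,\tilde j)\qquad(i\ne j\text{ in }I).$$

The incidence graph of the cosets of $H$ and of $F_J$ in $E_J$ is a tree. In it, the cosets $\tilde i$ are pairwise at distance $2$, so they have a common neighbor. Thus they all meet one coset of $F_J$, each in a single point $x_i$. Identify this coset with the $J$-regular tree, with metric $d$. Then
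$$v_iv_j\le g_0f^{d(x_i,x_j)}.$$

For $i\ne i_0$ we have $v_i^2\le v_iv_{i_0}\le g_0$. So $v_i=\sqrt{g_0}\,f^{r_i}$ with $r_i\ge0$ and $r_i+r_j\ge d(x_i,x_j)$. The balls of radius $r_i$ about $x_i$ in the metric tree meet pairwise, so by the Helly property they share a point $o$.

Suppose $o$ lies on the edge $xx'$, at distance $s$ from $x$. Then $d(o,x_i)=(1-s)d(x,x_i)+s\,d(x',x_i)$. By convexity,
$$\sum_{i\in I\setminus\{i_0\}}v_i\le\sqrt{g_0}\sum_y\Big((1-s)f^{d(x,y)}+sf^{d(x',y)}\Big)=\frac1{\kappa\sqrt{g_0}}\le\frac1\kappa.$$
Together with (14), this proves the lemma. ∎

### 5.3 From cliques to sketches

*Proof of Theorem 3.1(iii).* **The graph.** Give the edges of $G$ conductance $(1-\kappa)/J$. For each block $i\in T$, add a *terminal* $i$, joined to every vertex of the block with conductance $\kappa$. Put $k=|T|=|G|/B$. Spread mass $\mu$ uniformly over $G$ and mass $1-\mu$ uniformly over $T$. Let $M\le\sqrt B\,k$. This covers all $M\le k(\log\log k)^{1/40}$.

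In the decomposition (1) with $S=T$, the remainder $\nu$ has covariance $g$ on $G$, and
$$h_i(x)=\kappa\sum_{y\in i}g(x,y),\qquad c^T(i,j)=\kappa^2g(i,j).$$
Conditioning on the first step gives $0\le g(x,y)-1_{x=y}\le1/(\kappa J)$. Consequently
$$g(x,x)=1+o(1),\qquad\sum_yg(x,y)^2\le2,\qquad h_i(x)\le2\kappa.\tag{15}$$
Taking the affine span of the terminals in (5) gives $\tau_k\le(1+o(1))\mu$.

**Heavy terminals.** Fix $B$, and let $\alpha=\liminf_{\mu\to0}\sigma_M/\mu$, which is finite by part (i). We show that $\alpha\ge2-o(1)$.

Take a sequence $\mu\to0$ and fields $\zeta$ whose costs in (4), divided by $\mu$, tend to $\alpha$. Each terminal $i$ has a sketch vertex $y_i$ with $\|\xi(i)-\zeta(y_i)\|_\Omega\to0$. Each $x\in G$ has a nearest sketch point at bounded distance. After applying isometries and passing to a subsequence, these nearest points converge to points $z_x$. At most $M$ of them are distinct, and
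$$\alpha=\frac1{|G|}\sum_{x\in G}\|\xi(x)-z_x\|_\Omega^2.$$

The points $\xi(i)$ are affinely independent. A Kron reduction is obtained by inverting the Gram matrix of increments, so the reductions of the sketches to $\{y_i\}$ converge to $c^T$. Orthogonal projections onto the affine spans converge as well. Applying (1) and (3) to the sketches and taking limits,
$$z_x=\sum_i\pi_i(x)\xi(i)+\nu'(x),\qquad\pi_i(x)\pi_j(x)\le\kappa^2g(i,j)\,\|\nu'(x)\|_\Omega^2\quad(i\ne j).$$
Here $\pi(x)$ is a probability vector, and $\nu'(x)$ is orthogonal to the increments of $\xi$ on $T$. Therefore
$$\|\xi(x)-z_x\|_\Omega^2=D(x)+\|\nu(x)-\nu'(x)\|_\Omega^2,\qquad D(x)=\Big\|\sum_i(h_i(x)-\pi_i(x))\xi(i)\Big\|_\Omega^2.$$

**Every sketch point is noisy.** We claim that
$$D(x)+\|\nu'(x)\|_\Omega^2\ge1-o(1).\tag{16}$$
For coefficients $a_i$ of sum zero, the variance of $\sum a_i\xi(i)$ is $\sup_u(\sum a_iu(i))^2/\mathcal E(u)$. The indicator of one terminal has energy $B\kappa=1/B$, so $D(x)\ge B(h_i(x)-\pi_i(x))^2$ for every $i$.

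If $\max_i\pi_i(x)\ge B^{-1/3}$, this and (15) give $D(x)\ge1$. Otherwise $\nu'(x)\ne0$, and Lemma 3.4 applies to $v=\pi(x)/(\kappa\|\nu'(x)\|_\Omega)$. It gives $\|\nu'(x)\|_\Omega\ge1-o(1)$. This proves (16).

**The two noises do not cancel.** Let $\Pi$ be the projection onto the span of the $\nu'(x)$, which has dimension at most $M$. The sum $\sum_x\|\Pi\nu(x)\|_\Omega^2$ is at most the sum of the $M$ largest eigenvalues of $g$. By (15), this is at most $\sqrt{2M|G|}\le\sqrt2\,B^{-1/4}|G|$. With $\beta=B^{-1/8}$,
$$\|\nu(x)-\nu'(x)\|_\Omega^2\ge\|\nu(x)\|_\Omega^2+(1-\beta)\|\nu'(x)\|_\Omega^2-\beta^{-1}\|\Pi\nu(x)\|_\Omega^2.$$
Averaging over $x$ and using (15) and (16) gives $\alpha\ge2-o(1)$. So $\sigma_M\ge(2-o(1))\tau_k$ for a sufficiently small rational $\mu$.

**Removing the weights.** Scale the conductances to integers, which does not change $\sigma_M/\tau_k$. For large and sufficiently divisible $n$, replace each vertex $x$ by a complete graph on $nm(x)$ vertices. Replace each edge of conductance $c$ by $c$ distinct edges between the corresponding complete graphs. The result is simple and unweighted, and we give it uniform masses.

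Resistances within each complete graph are $O(1/n)$. Resistances between them converge to the original ones: contraction can only lower resistance, and an original flow extends through the complete graphs with extra energy $O(1/n)$. The configurations can therefore be placed so that the distance from each new point to the point it replaces tends to zero uniformly. By (4) and (5), $\sigma_M$ and $\tau_k$ converge to their original values. ∎

## 6 Further details on uniform masses

*Proof of Lemma 3.5.* We may assume $N\ge2$. Take a nearly optimal field $\zeta$ in (4). Since $\sigma_M\le\tau_1\le R_{\max}/2$, some $\zeta(y_0)$ lies within $\sqrt{R_{\max}}$ of one point $\xi(x)$, and hence within $2\sqrt{R_{\max}}$ of all of them.

From the mass assigned to each sketch vertex, remove less than $1/M'$ so that a multiple of $1/M'$ remains. Send everything removed to $y_0$. This adds at most $4R_{\max}M/M'$ to the cost, and all masses are now multiples of $1/M'$.

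Eliminate vertices of mass zero by Kron reduction. Replace a vertex of mass $j/M'$ by $j$ vertices of mass $1/M'$, joined by edges whose conductances tend to infinity. The resulting sketches have $M'$ vertices of equal mass, and their costs converge to the cost just bounded. ∎
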